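# Closure under Union Suffices: Effective Computation of Supremal Sublanguages for Definable Properties under Nested Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai, Zhang and Wonham showed that the supremal relatively observable sublanguage is regular and effectively computable, by a convergence argument built for that one property. We prove that for a large class of properties no such argument is needed. The class consists of all properties that can be written with monadic second-order operations on languages and with the lookalike operators $P^{-1}P$ of one natural projection, or of a nested chain of projections. For regular data, whenever such a property has a supremal element, that element is regular and effectively computable. Neither monotonicity nor finite convergence of an iteration is assumed. For a fixed property with $n$ nested projections the computation takes $n$-fold exponential time, and this height is optimal. If a deterministic context-free specification on the commonly observed events is added, the supremal element, when it exists, is effectively deterministic context-free. Supremality is essential: for one fixed property with one projection, the existence of a nonempty solution is undecidable.

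## I. Introduction

In [1] Cai, Zhang and Wonham introduced *relative observability*, a strengthening of observability that is closed under union. In [2] they expressed it by language inclusions. They then used the *support* relation to prove that, for regular data, a fixpoint iteration reaches the supremal element in finitely many steps.

This is the usual division of labor in supervisory control. Closure under union takes a few lines and shows that a supremal language exists. Regularity and computability need a separate, much longer argument, as they did for controllability [3], normality [4] and opacity [5]. In [6, footnote 1] effective computability is spoken of as a consequence of closure under union. To our knowledge, no general theorem of that kind has been available under partial observation.

In this paper we prove such a theorem. We call a property *definable* if it can be written with operations expressible in monadic second-order logic (MSO) and with lookalike operators $P_i^{-1}P_i$. All the operations used in [2] are allowed, including complement. Theorem 1 states that, for nested observable alphabets and regular data, *the supremal element of a definable property is regular and effectively computable whenever it exists*. For a new property in this class it is therefore enough to write it down and check closure under union. With one projection and a fixed property, the number of states is exponential in the product of the plant and specification sizes, as in [2].

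The proof cannot rest on support, since the natural iteration may run forever (Section VI-B). Nor can it rest on a decision procedure for definable properties, since their solvability is undecidable (Theorem 4). It uses supremality directly. When two lookalike strings agree on a finite amount of information, their futures can be exchanged without destroying the property. The largest solution must be invariant under this exchange. Hence each observation is compatible with only boundedly many futures, and tree automata can handle solutions of that form.

Moreover, the argument extends beyond regular specifications. Given an arbitrary specification on the commonly observed events, we obtain an explicit MSO formula for the supremal element. This formula preserves deterministic context-freeness (Theorem 3). Finally, we show that nestedness is necessary and that the height of our complexity bound is optimal.

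The closest earlier work is as follows.

- Kumar and Garg [7] treat extremal solutions of inequations over lattices. Moor et al. [8] give an iteration for conjunctions of certain properties, including controllability and normality. Both impose hypotheses on the operators involved.
- Without projections, regularity and computability follow from Rabin's theorem [9]; see also [10] on language equations.
- Bozianu, Dima and Enea [11] evaluate fixpoint formulas with knowledge operators for nested observations. Their observations are synchronous, and their fixpoint operators are monotone and use only future modalities. They allow alternating fixpoints through knowledge operators, which we do not.
- In controller synthesis by tree automata [12], [13], the unknown is a strategy, which by definition is a labeling of an observation tree. In [13], knowledge operators may not refer to previously quantified strategies. Here the unknown is an arbitrary language and occurs freely inside the lookalike operators.

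We borrow the elimination of observers from finest to coarsest from distributed synthesis [14]. Lemma 3 adapts the standard removal of alternation from tree automata [15]. The new step is the exchange argument of Lemma 1.

Section II defines the class of properties. Section III proves the main theorem, and Section IV treats nonregular specifications. Section V examines the hypotheses, Section VI gives examples, and Section VII concludes.

## II. Definable Properties and Their Characterization

### A. Definable Properties

Let $\Sigma$ be a finite event set. For $L\subseteq\Sigma^*$, write $\overline L$ for its prefix closure, $\|L\|$ for its number of Nerode classes, and $L/\sigma:=\{s\mid s\sigma\in L\}$. Two strings are *incomparable* if neither is a prefix of the other. Put $\exp_0(x):=x$ and $\exp_{k+1}(x):=2^{\exp_k(x)}$.

Except in Proposition 3, the observable alphabets are *nested*:

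$$\Sigma=\Sigma_0\supseteq\Sigma_1\supseteq\cdots\supseteq\Sigma_n\ne\emptyset. \tag{1}$$

Let $P_i:\Sigma^*\to\Sigma_i^*$ be the natural projection, and let $[L]_i:=P_i^{-1}P_i(L)$ be the *lookalike operator*. The setting of [2] is $n=1$.

MSO formulas have variables for strings and for languages. They are built from $s=\epsilon$, $s'=s\sigma$ and $s\in L$ by Boolean connectives and by quantifiers of both kinds. An *MSO operator* is a map

$$(L_1,\dots,L_k)\mapsto\{s\mid\psi(s,L_1,\dots,L_k)\}$$

with $\psi$ an MSO formula. Examples are the Boolean operations, prefix closure, fixed regular languages, and right concatenation or right quotient by a fixed regular language. The supremal closed and supremal controllable sublanguage operators are further examples.

Let $K$ be an unknown language, and let $M_1,\dots,M_p$ be given languages, called the *data*.

**Definition 1.** A *term* is an expression built from $K,M_1,\dots,M_p$ by MSO operators and the operators $[\cdot]_1,\dots,[\cdot]_n$. A *definable property* is a statement $\Phi(K)=\varphi(t_1,\dots,t_k)$, where $\varphi$ is an MSO formula and $t_1,\dots,t_k$ are terms.

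Write $\mathcal K:=\{K\subseteq\Sigma^*\mid\Phi(K)\}$. A *supremal element* $\sup\mathcal K$ is a member of $\mathcal K$ that contains every member. It exists, in particular, when $\mathcal K$ is nonempty and closed under arbitrary unions.

For example, let $M$ be the marked plant behavior and $C\subseteq M$ a specification. By [2, Proposition 1], a language $K\subseteq C$ is relatively observable if and only if

$$(\forall\sigma\in\Sigma)\ \ [\overline K\cap\overline C\sigma]_1\cap\overline C\sigma\cap\overline M\subseteq\overline K,\qquad [K]_1\cap\overline C\cap M=K. \tag{2}$$

This is a definable property.

When the data are regular, we assume that they are given by one complete deterministic automaton with $N$ states and one set of marker states for each $M_j$. One may take $N\le\prod_j\|M_j\|$.

### B. Characterization by Labelings

List the subterms of $\Phi$ that begin with a lookalike operator as $[u_j]_{i_j}$, $1\le j\le h$. Introduce language variables $Y_j,Z_j$, and call the equation

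$$Z_j=[Y_j]_{i_j}$$

a *link of level $i_j$*.

We identify a tuple $(K,Y_1,Z_1,\dots,Y_h,Z_h)$ with its characteristic *labeling* $\lambda:\Sigma^*\to\Lambda:=\{0,1\}^{1+2h}$. Its first component is written $K(\lambda)$. The bits of a label $\alpha\in\Lambda$ are written $\alpha_K,\alpha_{Y_j},\alpha_{Z_j}$.

**Proposition 1.** *From $\Phi$ one can construct an MSO formula $\chi$, in the labeling and the data, with the following property. Call $\lambda$ a solution if it satisfies $\chi$ and all links. Then $\lambda\mapsto K(\lambda)$ is a bijection from the solutions onto $\mathcal K$.*

*Proof.* For a term $u$, obtain $u^\circ$ by replacing each outermost subterm $[u_j]_{i_j}$ by $Z_j$. Then $u^\circ$ is a composition of MSO operators. Let $\chi$ be the conjunction of $\varphi(t_1^\circ,\dots,t_k^\circ)$ and the equations $Y_j=u_j^\circ$.

By induction on subterms, these equations and the links hold exactly when $Y_j$ and $Z_j$ are the values of $u_j$ and $[u_j]_{i_j}$ at $K$. The remaining conjunct then states $\Phi(K)$. $\square$

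When $\sup\mathcal K$ exists, we denote it by $K^*$ and its unique solution by $\lambda^*$.

## III. Effective Computation of $\sup\mathcal K$ in the Regular Case

We first introduce a finite description of sets of labelings. We then prove the main theorem by enforcing the links one level at a time. Asymptotic bounds refer to fixed $\Phi$ and fixed alphabets.

### A. Preliminaries

An infinite sequence of priorities satisfies the *parity condition* if the largest priority occurring infinitely often is even. We use three standard results.

- **(R1)** For an MSO formula with $k$ free language variables, one can construct a nondeterministic parity tree automaton that accepts exactly the labelings $\Sigma^*\to\{0,1\}^k$ satisfying it [9], [16].
- **(R2)** In a parity game on a countable, finitely branching graph with finitely many priorities, a player who wins from a vertex has a positional winning strategy. A finite game with $g$ vertices and $d$ priorities can be solved in time $g^{O(d)}$ [16].
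- **(R3)** For a nondeterministic Büchi word automaton with $b$ states, one can construct a deterministic parity automaton for the complement, with $2^{O(b\log b)}$ states and $O(b)$ priorities. The time is polynomial in this state bound and the alphabet size [17].

A *scheme over $\Sigma_i$* is a parity tree automaton on $\Sigma_i^*$ whose states carry instructions for labeling $\Sigma^*$. Formally, it consists of:

- a finite state set $Q$, initial states $I\subseteq Q$, transitions $\Delta\subseteq Q\times Q^{\Sigma_i}$, and a priority for each state;
- a finite set $X$ of *positions*;
- for each $q\in Q$, a set $S_q\subseteq X$ and maps $\delta_q:X\times\Sigma\to X$ and $\ell_q:X\to\Lambda$.

Let $\hat S_q$ be the closure of $S_q$ under the maps $\delta_q(\cdot,\sigma)$ with $\sigma\notin\Sigma_i$. We require that $S_q$ be a singleton for $q\in I$, and that

$$S_{q_\theta}=\delta_q(\hat S_q,\theta)\qquad\text{for all }(q,(q_\theta)_\theta)\in\Delta\text{ and }\theta\in\Sigma_i .$$

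The *size* of the scheme is $|Q|+|X|$.

A *run* is a map $r:\Sigma_i^*\to Q$ with $(r(w),(r(w\theta))_\theta)\in\Delta$ for all $w$. It is *accepting* if every infinite branch satisfies the parity condition. It is *successful* if, in addition, $r(\epsilon)\in I$.

A map $r:\Sigma_i^*\to Q$ and a position $x$ define a labeling $\lambda_{r,x}$ of $\Sigma^*$ by

$$\xi(\epsilon)=x,\qquad \xi(s\sigma)=\delta_{r(P_is)}(\xi(s),\sigma),\qquad \lambda_{r,x}(s)=\ell_{r(P_is)}(\xi(s)). \tag{3}$$

If $r(\epsilon)\in I$ and $S_{r(\epsilon)}=\{x\}$, we write $\xi_r$ and $\lambda_r$. The scheme *generates* the labelings $\lambda_r$ of its successful runs. For a successful run, induction on $w\in\Sigma_i^*$ gives

$$\{\xi_r(s)\mid P_is=w\}=\hat S_{r(w)}. \tag{4}$$

A scheme over $\Sigma_i$ is *$i$-sound* if every labeling it generates satisfies $\chi$ and all links of level at most $i$.

There is a $0$-sound scheme $\mathbf S_0$ that generates every labeling satisfying $\chi$. To obtain it, take the product of the automaton given by (R1) with the data automaton, and store the current label in the state. Let $X$ be a singleton, and let $\ell_q$ return the stored label. This scheme has size $O(N)$ and $O(1)$ priorities.

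### B. Main Result

The key step is the following.

**Proposition 2.** *Let $1\le i\le n$, and let $\mathbf S$ be an $(i-1)$-sound scheme of size $m$. One can construct, in time $2^{O(m^4)}$, an $i$-sound scheme $\mathbf S'$ of size $2^{O(m^4)}$ with $O(m^3)$ priorities. If $\sup\mathcal K$ exists and $\mathbf S$ generates $\lambda^*$, then $\mathbf S'$ generates $\lambda^*$.*

The construction may lose other solutions; the assertion is that it retains the supremal one. We prove it in Section III-C, after deriving the main theorem.

**Theorem 1.** *Let $\Phi$ be a definable property with nested observable alphabets (1) and regular data. Suppose that $\sup\mathcal K$ exists. Then $\sup\mathcal K$ is regular, and a deterministic automaton for it can be computed from $\Phi$ and the data. For fixed $\Phi$ and alphabets, the time and the number of states are at most $\exp_n(N^{O(1)})$. The same conclusions hold for the least member of $\mathcal K$, when one exists.*

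*Proof.* Apply Proposition 2 $n$ times, starting from $\mathbf S_0$. The resulting scheme $\mathbf S_n$ generates only solutions, and it generates $\lambda^*$.

Call a state *productive* if it is the root state of an accepting run. The productive states are found by solving the parity game in which one player chooses transitions and the other chooses events. If $n\ge1$ and $\mathbf S_{n-1}$ has size $m$, this takes time $2^{O(m^7)}$ by (R2). If $n=0$, it takes polynomial time. The total time so far is therefore $\exp_n(N^{O(1)})$.

Define a nondeterministic word automaton $\mathbf N$ on the pairs $(q,x)$ with $q$ productive, as follows.

- The pair $(q,x)$ is initial if $q\in I$ and $S_q=\{x\}$. It is marked if $\ell_q(x)_K=1$.
- On $\sigma\notin\Sigma_n$, it moves to $(q,\delta_q(x,\sigma))$.
- On $\sigma\in\Sigma_n$, it may move to $(q_\sigma,\delta_q(x,\sigma))$, for any transition $(q,(q_\theta)_\theta)$ whose targets are all productive.

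A path of $\mathbf N$ on $s$ from an initial pair chooses states along the prefixes of $P_ns$. Attach accepting runs at $P_ns$ and at the children not on the path. This gives a successful run $r'$ such that the path ends in $(r'(P_ns),\xi_{r'}(s))$. So if $\mathbf N$ accepts $s$, then $s\in K(\lambda_{r'})\subseteq K^*$.

Conversely, let $r$ be a successful run with $\lambda_r=\lambda^*$, and put $y^*(s):=(r(P_ns),\xi_r(s))$. Then $y^*(\epsilon)$ is initial, $y^*(s\sigma)$ is a $\sigma$-successor of $y^*(s)$, and $y^*(s)$ is marked exactly when $s\in K^*$. Thus $\mathbf N$ recognizes $K^*$.

It remains to determinize $\mathbf N$ without a further exponential. We do so by pruning (cf. [18]). Let $\preceq$ be the largest relation on its states such that $y\preceq y'$ implies the following:

- if $y$ is marked, then so is $y'$;
- for every $\sigma$, each $\sigma$-successor of $y$ is $\preceq$ some $\sigma$-successor of $y'$.

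This is the simulation preorder, which is computable in polynomial time. The pairs $(y,y^*(s))$ with $y$ reachable on $s$ satisfy both conditions. Hence $y^*(s)$ is $\preceq$-greatest among the states reachable on $s$.

Keep one greatest initial state. For each state and event, keep one greatest successor if there is one, and any successor otherwise. Let $y(s)$ be the state that this deterministic automaton reaches on $s$.

We claim that $y^*(s)\preceq y(s)$. This holds for $s=\epsilon$. If it holds for $s$, then $y(s)$ has a $\sigma$-successor above $y^*(s\sigma)$. That successor is above every state reachable on $s\sigma$. So a greatest successor exists, and $y^*(s\sigma)\preceq y(s\sigma)$. The pruned automaton therefore accepts all of $K^*$. Being part of $\mathbf N$, it accepts nothing else.

For the least member, replace $K$ by $\Sigma^*-K$ in $\Phi$ and complement the result. $\square$

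### C. Elimination of One Observer

We prove Proposition 2 by three lemmas. Write

$$\Theta:=\Sigma_{i-1},\qquad \Theta':=\Sigma_i,\qquad U:=\Theta-\Theta',\qquad P:=P_{i-1},\qquad P':=P_i .$$

The set of *types* is $T:=Q\times\{1,\dots,(|\Sigma|+1)|Q|\}$. A type $t$ has first component $q(t)$ and inherits the priority of $q(t)$.

For Lemmas 1 and 2, fix a successful run $r$ of $\mathbf S$ with $\lambda_r=\lambda^*$. For $w\in\Theta^*$, let $r^w(z):=r(wz)$ be the subtree at $w$. Define the *future* of $w$ as the family of labelings

$$V_w:=(V_w^x)_{x\in\hat S_{r(w)}},\qquad V_w^x:=\lambda_{r^w,x}.$$

By (3),

$$\lambda^*(ss')=V_{Ps}^{\xi_r(s)}(s'). \tag{5}$$

The type of $w$ is $\tau(w):=(r(w),|R(w)|)\in T$, where

$$R(w):=\{(P'z,\,r(wz))\mid z\in U^*\cup U^*\Theta'\}.$$

**Lemma 1.** *Let $w,w'\in\Theta^*$ with $P'w=P'w'$. Then $V_w=V_{w'}$ in each of the following cases:*

*(a) $w$ and $w'$ are incomparable and $r(w)=r(w')$;*

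*(b) $\tau(w)=\tau(w')$.*

*Proof.* Define the *profile* of a labeling by $\Pi(\lambda):=\{(P's,\lambda(s))\mid s\in\Sigma^*\}$. For $j\ge i$, nestedness gives $P_jP'=P_j$. So a link $Z=[Y]_j$ holds if and only if every $(v,\alpha)\in\Pi(\lambda)$ satisfies

$$\alpha_Z=1\iff(\exists(v',\alpha')\in\Pi(\lambda))\ \ P_jv'=P_jv\ \ \&\ \ \alpha'_Y=1 .$$

Thus the links of level at least $i$ depend only on the profile. Since $\mathbf S$ is $(i-1)$-sound, every labeling that it generates with profile $\Pi(\lambda^*)$ is a solution. By (4), a successful run $r'$ has

$$\Pi(\lambda_{r'})=\bigcup_{y\in\Theta^*}\{P'y\}\times\ell_{r'(y)}(\hat S_{r'(y)}). \tag{6}$$

We call the term indexed by $y$ the *contribution* of $y$. It depends only on the pair $(P'y,r'(y))$.

A *graft* of $y'$ at $y$, where $r(y')=r(y)$, replaces the subtree at $y$ by $r^{y'}$. Make grafts simultaneously at pairwise incomparable nodes, and call the result $r'$. Then $r'$ is successful, because the state sequence of each of its branches shares a suffix with that of a branch of $r$.

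If $Ps=y$ is a grafted node, then $\xi_{r'}(s)=\xi_r(s)$, and the extensions of $s$ are labeled by $V_{y'}^{\xi_r(s)}$ instead of $V_y^{\xi_r(s)}$. Strings with no such prefix keep their labels.

Write $V_{y'}\le V_y$ if $K(V_{y'}^x)\subseteq K(V_y^x)$ for all $x\in\hat S_{r(y)}$. Suppose that the grafts preserve the profile. Then $\lambda_{r'}$ is a solution, and (4) yields two consequences.

- **(G1)** Since $K(\lambda_{r'})\subseteq K^*$, every graft has $V_{y'}\le V_y$.
- **(G2)** If every graft also has $V_y\le V_{y'}$, then $K(\lambda_{r'})=K^*$. By Proposition 1, $\lambda_{r'}=\lambda^*$. Hence every graft has $V_{y'}=V_y$.

(a) Graft $w'$ at $w$ and, simultaneously, $w$ at $w'$. The set of pairs $(P'y,r(y))$ is unchanged, and so is the profile. By (G1), $V_w\le V_{w'}\le V_w$. By (G2), $V_w=V_{w'}$.

(b) By (a) and symmetry, we may assume that $w'=wu$ with $u\in U^+$. Then $R(w')\subseteq R(w)$. The two sets have the same cardinality, so they are equal.

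First graft $w$ at $w'$. A new node $w'z$ carries the pair formerly carried by $wz$. The pair formerly carried by $w'z=wuz$ is now carried by $w'uz$. So the profile is preserved, and (G1) gives $V_w\le V_{w'}$.

Next, starting again from $r$, graft $w'$ at $w$. The new profile is the union of the old contributions of the nodes outside $w\Theta^*$ and the nodes in $w'\Theta^*$. To see that it is preserved, we show that in $r$ every node $wz$ has the same contribution as some node of $w'\Theta^*$.

If $z\in U^*$, this follows from $R(w)=R(w')$. Otherwise write $z=z_1\theta z_2$ with $z_1\in U^*$ and $\theta\in\Theta'$. Since $R(w)=R(w')$, there is $z_1'\in U^*$ such that

$$y:=wz_1\theta\qquad\text{and}\qquad y':=w'z_1'\theta$$

have the same state. They have the same image under $P'$ and both end in an event of $\Theta'$, so they are equal or incomparable. By (a), $V_y=V_{y'}$. By (4) and (5), the contribution of $yz_2$ is

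$$\{P'(yz_2)\}\times\{V_y^x(s')\mid x\in\hat S_{r(y)},\ Ps'=z_2\}.$$

It therefore equals the contribution of $y'z_2\in w'\Theta^*$.

Now (G1) gives $V_{w'}\le V_w$. Applying (G2) to the first graft gives $V_w=V_{w'}$. $\square$

Lemma 1 constrains the futures, but not yet the run that produces them. Given $t_0\in T$ and maps $f_v:T\times\Theta\to T$ for $v\in\Theta'^*$, define

$$t(\epsilon)=t_0,\qquad t(w\theta)=f_{P'w}(t(w),\theta),\qquad \tilde r(w)=q(t(w)). \tag{7}$$

A run of the form $\tilde r$ is called *uniform*.

**Lemma 2.** *Some successful uniform run of $\mathbf S$ generates $\lambda^*$.*

*Proof.* Say that $w\in\Theta^*$ *represents* the pair $(P'w,\tau(w))$. Consider the following game on the represented pairs. At $(v,t)$, the first player chooses a tuple $(t_\theta)_{\theta\in\Theta}$ that equals $(\tau(w\theta))_\theta$ for some representative $w$ of $(v,t)$. The second player chooses $\theta$, and the play moves to $(vP'(\theta),t_\theta)$. The priority of the round is that of $t$.

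The first player wins from $(\epsilon,\tau(\epsilon))$ by always using, as representative, the string of events chosen so far. The play then follows a branch of $r$. By (R2) she has a positional winning strategy.

Let $f_v(t,\theta)$ be the entry $t_\theta$ that this strategy chooses at $(v,t)$, and let it be arbitrary elsewhere. With $t_0=\tau(\epsilon)$, equation (7) defines a successful uniform run $\tilde r$.

We claim that, for every $s$ and every representative $w$ of $(P's,t(Ps))$,

$$\lambda^*(ss')=V_w^{\xi_{\tilde r}(s)}(s')\qquad\text{for all }s'. \tag{8}$$

The right side is defined, by (4) and $r(w)=\tilde r(Ps)$. By Lemma 1(b), it suffices to prove (8) for one representative.

For $s=\epsilon$, take $w=\epsilon$. For the step from $s$ to $s\sigma$, use the identity

$$V_w^x(\sigma s')=V_{wP(\sigma)}^{\delta_{r(w)}(x,\sigma)}(s').$$

If $\sigma\notin\Theta$, keep the same representative. If $\sigma\in\Theta$, let $w$ be a representative that gives the tuple chosen by the strategy; then $w\sigma$ represents the pair for $s\sigma$. This proves (8).

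Taking $s'=\epsilon$ in (8) gives $\lambda^*(s)=\ell_{\tilde r(Ps)}(\xi_{\tilde r}(s))=\lambda_{\tilde r}(s)$. $\square$

**Lemma 3.** *Within the bounds of Proposition 2, one can construct a scheme $\mathbf S'$ over $\Theta'$ with the following property. It generates exactly those labelings of successful uniform runs of $\mathbf S$ that satisfy the links of level $i$.*

*Proof.* Let $X':=X\times T$. A *table* is a pair $a=(S_a,f)$ with $S_a\subseteq X'$ and $f:T\times\Theta\to T$. Define

$$\ell_a(x,t):=\ell_{q(t)}(x),\qquad
\delta_a((x,t),\sigma):=\begin{cases}(\delta_{q(t)}(x,\sigma),\,f(t,\sigma)),&\sigma\in\Theta,\\ (\delta_{q(t)}(x,\sigma),\,t),&\sigma\notin\Theta.\end{cases}$$

Let $\hat S_a$ be the closure of $S_a$ under $\delta_a(\cdot,\sigma)$ for $\sigma\notin\Theta'$, and let $T_a$ be the set of types occurring in $\hat S_a$. Call $a$ *admissible* if the following hold.

1. For each $t\in T_a$, the tuple $(q(t),(q(f(t,\theta)))_{\theta\in\Theta})$ belongs to $\Delta$.
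2. In the graph on $T_a$ with edges $t\to f(t,\theta)$, $\theta\in U$, the largest priority on every cycle is even.
3. For each link $Z=[Y]_i$ and each $\alpha\in\ell_a(\hat S_a)$, we have $\alpha_Z=1$ if and only if some $\alpha'\in\ell_a(\hat S_a)$ has $\alpha'_Y=1$.

Consider a sequence $(a_0,\theta_0)(a_1,\theta_1)\cdots$ of tables and events of $\Theta'$. A *thread* of this sequence is a sequence of types obtained as follows. Start with a type occurring in $S_{a_0}$. For $k=0,1,\dots$, choose $u_k\in U^*$ and apply the map of $a_k$ successively to the letters of $u_k\theta_k$.

A nondeterministic Büchi automaton with $O(|T||Q|)$ states recognizes the sequences having a thread that violates the parity condition. It stores the current type and guesses one segment $u_k\theta_k$ in each step. At some point it guesses an odd priority $d$. From then on it allows no larger priority, and it enters an accepting state after each segment containing $d$. Its transitions are computed by graph reachability. Let $\mathbf D$ be the deterministic parity automaton for the complement, given by (R3).

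The states of $\mathbf S'$ are the pairs $(a,e)$, with $a$ admissible and $e$ a state of $\mathbf D$. Such a state carries $S_a,\delta_a,\ell_a$ and the priority of $e$. It is initial if $e$ is initial and $S_a=\{(x,t)\}$, where $q(t)\in I$ and $S_{q(t)}=\{x\}$. There is a transition from $(a,e)$ to $((a_\theta,e_\theta))_{\theta\in\Theta'}$ whenever, for each $\theta$,

$$S_{a_\theta}=\delta_a(\hat S_a,\theta)\quad\text{and}\quad e_\theta\text{ is the successor of }e\text{ on }(a,\theta).$$

To verify the construction, take $t_0$ with $q(t_0)\in I$ and any family $(f_v)$, and define $t$ and $\tilde r$ by (7). The rules for initial states and transitions determine unique sets $S_{a_v}$, and hence tables $a_v=(S_{a_v},f_v)$. By induction on $s$, these tables assign to $s$ the position $(\xi_{\tilde r}(s),t(Ps))$ and the label $\lambda_{\tilde r}(s)$. As in (4),

$$\hat S_{a_v}=\{(\xi_{\tilde r}(s),t(Ps))\mid P's=v\},\qquad T_{a_v}=\{t(w)\mid P'w=v\}.$$

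Consequently:

- Condition 1 holds for all $v$ exactly when $\tilde r$ is a run.
- Condition 2 holds for all $v$ exactly when every branch of $\tilde r$ with finitely many events of $\Theta'$ satisfies the parity condition.
- $\mathbf D$ accepts along every branch of $\Theta'^*$ exactly when all other branches of $\tilde r$ satisfy the parity condition.
- Condition 3 holds for all $v$ exactly when $\lambda_{\tilde r}$ satisfies the links of level $i$.

The successful runs of $\mathbf S'$ correspond precisely to the choices of $t_0$ and $(f_v)$ that meet these four requirements.

Finally, $|T|=O(m^2)$ and $|X'|=O(m^3)$. There are $2^{O(m^3)}$ tables, and $\mathbf D$ has $2^{O(m^3\log m)}$ states and $O(m^3)$ priorities. The stated bounds follow. $\square$

*Proof of Proposition 2.* Take $\mathbf S'$ from Lemma 3. Every labeling it generates is generated by $\mathbf S$ and satisfies the links of level $i$, so $\mathbf S'$ is $i$-sound. If $\mathbf S$ generates $\lambda^*$, then by Lemma 2 it does so by a uniform run. Since $\lambda^*$ satisfies all links, $\mathbf S'$ generates it. $\square$

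### D. State Bound for One Projection

For one projection, the exponent in the state bound can be made linear, as it is in [2].

**Theorem 2.** *Under the hypotheses of Theorem 1, with $n=1$ and with $\Phi$ and the alphabets fixed, $\|\sup\mathcal K\|\le2^{O(N)}$.*

*Proof.* Use the notation of Section III-C with $\mathbf S=\mathbf S_0$. Then $V_s$ is the labeling $s'\mapsto\lambda^*(ss')$. Call $e$ an *entry* of $v\in\Sigma_1^*$ if $P_1e=v$ and $e\in\{\epsilon\}\cup\Sigma^*\Sigma_1$. The entries of $v$ are pairwise incomparable. By Lemma 1(a), those with the same state have the same future.

Let $B(v)$ be the set of states at the entries of $v$, and suppose that $B(v)=B(v')$. At every entry of $v$, graft an entry of $v'$ with the same state.

For each $z\in\Sigma_1^*$, the new set of labels on $P_1^{-1}(vz)$ equals the old set of labels on $P_1^{-1}(v'z)$. All other observation classes keep their labels. A link of level 1 is a separate condition on the label set of each class, so the new labeling is a solution.

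By supremality, entries $e$ of $v$ and $e'$ of $v'$ with the same state satisfy $K(V_{e'})\subseteq K(V_e)$. By symmetry, equality holds. Hence the entries fall into at most $|Q|2^{|Q|}$ Nerode classes of $K^*$.

Every string has the form $eu$, with $e$ an entry and $u\in U^*$. For fixed $e$, these strings fall into at most $|T|$ classes, by Lemma 1(b). Since Nerode equivalence is a right congruence,

$$\|K^*\|\le|T|\,|Q|\,2^{|Q|}=2^{O(N)}. \qquad\square$$

## IV. Nonregular Specifications

The exchanges in Lemma 1 preserve what the coarsest observer sees. They therefore respect any specification on $\Sigma_n$, whether regular or not.

**Theorem 3.** *Let $\Phi$ be a definable property with nested observable alphabets (1), regular data, and one further datum $E$. From $\Phi$ and the regular data one can construct an MSO formula $\psi$ such that*

$$\sup\mathcal K=\{s\mid\psi(s,E)\}$$

*for every language $E=[E]_n$ for which $\sup\mathcal K$ exists. If such an $E$ is given by a deterministic pushdown automaton, then a deterministic pushdown automaton for $\sup\mathcal K$ can be computed.*

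*Proof.* Add a bit for $E$ to $\Lambda$, let $\chi$ read this bit, and construct $\mathbf S_0,\dots,\mathbf S_n$ as before. These schemes do not depend on $E$.

Now fix $E$, and require of a solution that its new component be $E$. For each $i$, membership of $s$ in $E$ depends only on $P_is$. So the new requirement depends only on the profile used in Lemma 1, and Lemmas 1–3 apply unchanged. Thus $\mathbf S_n$ generates $\lambda^*$, and each labeling it generates whose new component is $E$ is a solution.

Say that a state $q$ of $\mathbf S_n$ *agrees with* a string $s$ if the $E$-bit of every label in $\ell_q(\hat S_q)$ is the truth value of $s\in E$. By (4), a successful run $r$ generates a solution exactly when $r(w)$ agrees with $w$ for all $w\in\Sigma_n^*$.

Let $W_q(s)$ state that there is an accepting run $\rho$ with root state $q$ such that $\rho(z)$ agrees with $sz$ for all $z\in\Sigma_n^*$. This is an MSO statement about the subtree $s\Sigma_n^*$. Its truth depends only on $P_ns$.

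Form $\mathbf N$ as in the proof of Theorem 1. Restrict its paths by two requirements:

- the pair $(q,x)$ reached after a prefix $s'$ satisfies $W_q(s')$;
- a transition $(q,(q_\theta)_\theta)$ used after $s'$ satisfies $W_{q_\theta}(s'\theta)$ for all $\theta\in\Sigma_n$.

Each restricted path from an initial pair extends, as before, to a successful run, and this run now generates a solution. Conversely, a run generating $\lambda^*$ gives a restricted path on every string. So $s\in K^*$ if and only if $s$ has a restricted accepting path. Quantifying over assignments of pairs to the prefixes of $s$ expresses this by an MSO formula $\psi$.

For the last assertion we use two known results, both effective. A language is deterministic context-free exactly when its characteristic labeling of $\Sigma^*$ is generated by a recursion scheme of order one [19]. The trees so generated are closed under marking the nodes that satisfy a given MSO formula [20]. Apply these to $E$ and $\psi$, and retain only the marks. $\square$

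For instance, let $n=1$ and $C=M\cap P_1^{-1}(E_0)$, with $M$ regular and $E_0\subseteq\Sigma_1^*$ deterministic context-free. Then the supremal controllable and relatively observable sublanguage of $C$ is effectively deterministic context-free. Controllability under full observation was treated for such specifications in [21].

## V. Necessity of the Hypotheses

### A. Supremality

Theorem 1 does not extend to a procedure that finds solutions of arbitrary definable properties. The proof below uses the budget technique for lossy counter machines [22].

**Theorem 4.** *There is a fixed definable property, with one projection and one regular datum $M$, for which it is undecidable whether $\mathcal K$ has a nonempty member. For the same property, it is undecidable whether $\sup\mathcal K$ exists.*

*Proof.* Let

$$J:=\{\#\}\cup\{\mathrm{inc}_j,\mathrm{dec}_j,\mathrm{zero}_j\mid j=1,2,3\},\qquad \Sigma:=J\cup\{b,o\},\qquad \Sigma_1:=\{o\}.$$

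Define the terms $H:=K\cap(Jo)^*$ and $B_j:=K\cap(Jo)^*\,\mathrm{inc}_j\,o\,b\,o^*$. The property states that either $K=\emptyset$ or the following hold for $j=1,2,3$.

1. $K=\overline K$ and $H\subseteq\overline{H\cap M}$, and each $s\in H$ has exactly one extension $s\iota o\in H$ with $\iota\in J$.
2. $H\cap\Sigma^*\mathrm{zero}_j\,o\cap[B_j]_1=\emptyset$.
3. $H\cap\Sigma^*\mathrm{dec}_j\,o\subseteq[B_jo-K]_1$.

In a nonempty member, $H$ consists of the strings $h_k=\iota_1o\cdots\iota_ko$ of a single infinite sequence, and infinitely many $h_k$ lie in $M$.

Let $c_j(k)$ be the number of strings in $B_j$ with exactly $k$ occurrences of $o$. Each has the form $h_lbo^{k-l}$ with $\iota_l=\mathrm{inc}_j$. Deleting the last $o$ maps those with $l<k$ injectively into the strings counted by $c_j(k-1)$. By condition 3, this injection is not onto when $\iota_k=\mathrm{dec}_j$. Hence

$$c_j(k)-c_j(k-1)\le\begin{cases}1,&\iota_k=\mathrm{inc}_j,\\-1,&\iota_k=\mathrm{dec}_j,\\0,&\text{otherwise.}\end{cases} \tag{9}$$

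By condition 2, $c_j(k)=0$ when $\iota_k=\mathrm{zero}_j$.

It is undecidable whether a two-counter machine, started with empty counters, halts with empty counters [23]. Given such a machine, take the instruction sequences of all paths from start to halt in its control graph. Replace $\mathrm{inc}_j$ by $\mathrm{dec}_3\mathrm{inc}_j$ and $\mathrm{dec}_j$ by $\mathrm{dec}_j\mathrm{inc}_3$, and add $\mathrm{zero}_1\mathrm{zero}_2$ at both ends. Call the resulting regular language $W$. Let $M$ be $\mathrm{inc}_3^*\#(W\#)^*$ with $o$ inserted after every letter.

A nonempty member of $\mathcal K$ has an instruction sequence $\mathrm{inc}_3^{\,d}\#w_1\#w_2\#\cdots$ with all $w_l\in W$. Each block $w_l\#$ has equally many increments and decrements. So $c_1+c_2+c_3$ does not increase across a block, and it decreases if some inequality (9) in that block is strict. Some block therefore has equality throughout, and this block is a correct halting computation.

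Conversely, suppose that the machine halts with empty counters. Choose $d$ at least as large as every sum of its two counters during the computation, and repeat the computation forever. Start a branch $bo\cdots$ at each $\mathrm{inc}_j$, and stop one branch of counter $j$ at each $\mathrm{dec}_j$. The resulting closed language satisfies conditions 1–3.

Different values of $d$ give members that, by condition 1, are not contained in a common member. Thus $\sup\mathcal K$ does not exist in the halting case, while otherwise $\mathcal K=\{\emptyset\}$. $\square$

This also shows why Definition 1 allows no quantifier to bind a language inside a lookalike operator from outside. Consider the condition "$K=\emptyset$, or some nonempty $K'$ has the property of Theorem 4." It is closed under union. Its supremal element is $\emptyset$ or $\Sigma^*$, and no algorithm can tell which.

### B. Nestedness

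Nonregular supremal languages for several observers are known from opacity [24]. In the present class they arise for every incomparable pair of alphabets.

**Proposition 3.** *If neither of $\Sigma_1,\Sigma_2$ contains the other, then some definable property without data is closed under union and has a nonregular supremal element.*

*Proof.* Choose $a\in\Sigma_1-\Sigma_2$ and $b\in\Sigma_2-\Sigma_1$, and put

$$G(K):=a^*\cap\big[(aab)^*\cap[(ab)^*\cap[K]_1]_2\big]_1 .$$

For $K\subseteq a^*$ we have $G(K)=\{a^{2k}\mid a^k\in K\}$. The property $K\subseteq\{a\}\cup G(K)$ is closed under union because $G$ is monotone. Its supremal element is $\{\epsilon\}\cup\{a^{2^k}\mid k\ge0\}$. $\square$

### C. Height of the Bound

The next proof uses nested lists, a familiar source of nonelementary bounds (cf. [25]).

**Proposition 4.** *For each $n\ge1$ there is a fixed union-closed definable property with $n$ nested projections such that, for every $k\ge8$, some regular datum with $N=O(k)$ gives $\|\sup\mathcal K\|\ge\exp_n(k/4)$.*

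*Proof.* Let $\Sigma:=\{a,c_0,\dots,c_n,e_0,\dots,e_n\}$ and $\Sigma_i:=\Sigma-\{e_0,\dots,e_{i-1}\}$.

A *0-code* is a string $a^jc_0$ with $1\le j\le k$. An *$i$-code* is a sequence of $(i-1)$-codes, called its items, followed by $c_i$. Let $\bowtie_0$ be equality. For $i$-codes $x,y$, write $x\bowtie_i y$ if no item of $x$ is $\bowtie_{i-1}$-related to an item of $y$.

An *$n$-pointed* string is $e_nxe_ny$, where $x,y$ are $n$-codes, called its selected codes. An *$(i-1)$-pointed* string arises from an $i$-pointed one by selecting one item in each selected $i$-code and inserting $e_{i-1}$ directly before it.

Let $W_i\subseteq\Sigma_{i-1}^*$ consist of the strings with exactly one $e_{i-1}$ between each $e_i$ and the next $c_i$, and none elsewhere. Each $e_{i-1}$ must directly follow $e_i$ or $c_{i-1}$, and must not directly precede $c_i$. This language is regular and independent of $k$. For an $i$-pointed string $s$, the set $W_i\cap P_i^{-1}(s)$ consists exactly of the $(i-1)$-pointed strings arising from $s$.

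Let the datum $L_0$ test that the blocks of $a$'s following the two occurrences of $e_0$ have the same length, at most $k$. This needs $O(k)$ states. Define the terms

$$L_i:=\Sigma^*-[L_{i-1}\cap W_i]_i .$$

By induction, an $i$-pointed string lies in $L_i$ exactly when its selected $i$-codes are $\bowtie_i$-related. Take the property $K\subseteq L_n$, whose supremal element is $L_n$.

Suppose that there are $i$-codes $x_g,y_g$, $1\le g\le m_i$, with $x_g\bowtie_i y_h$ exactly when $g=h$. For $i=0$ this holds with $m_0=k$. For each set $A$ of $\lfloor m_i/2\rfloor$ indices, let $x_A$ list the $x_g$ with $g\in A$, and let $y_A$ list the $y_g$ with $g\notin A$. Then $x_A\bowtie_{i+1}y_{A'}$ exactly when $A\subseteq A'$, that is, when $A=A'$. So we may take

$$m_{i+1}=\binom{m_i}{\lfloor m_i/2\rfloor}\ge2^{m_i/2}.$$

For $k\ge8$, induction gives $m_i\ge4\exp_i(k/4)$. At level $n$, the $m_n$ strings $e_nx_g$ are pairwise Nerode inequivalent for $L_n$. $\square$

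## VI. Examples

### A. Combining Closed-Loop Properties

Let $\Sigma_u$ be the set of uncontrollable events. The conjunction of $K\subseteq C$, condition (2), and $\overline K\Sigma_u\cap\overline M\subseteq\overline K$ is definable and closed under union. By Theorems 1 and 2, its supremal element is regular and computable, with $2^{O(\|M\|\cdot\|C\|)}$ states for a fixed alphabet. This recovers the regularity and computability results of [2], though not their explicit constant or the convergence of their particular iteration.

More generally, consider an inclusion $A(K)\subseteq B(K)$ between terms, where $A$ distributes over arbitrary unions and $B$ is monotone. Every such condition holds for $\emptyset$ and is closed under union. With nested observations and regular data, any finite collection of them may therefore be added to the conjunction above. Four examples follow.

1. *Opacity* of a secret $S$ with respect to a cover $S'$:
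$$\overline K\cap S\subseteq[\overline K\cap S']_i .$$
2. *Uncertainty about another observer.* Observer $j$ can never exclude that observer $i$ is uncertain about $S$:
$$\overline K\subseteq\big[\,\overline K\cap[\overline K\cap S]_i\cap[\overline K-S]_i\,\big]_j .$$
3. *Recoverability.* From every string of $\overline K$, some fully observing supervisor can keep the plant within $\overline K$ and enforce a fixed $\omega$-regular objective. The strings from which this is possible are given by a monotone MSO operator.
4. *Disjunctive enabling.* A controllable event $\sigma$ is enabled only if one of the supervisors in a given set $I_\sigma$ finds it enabled, where physically possible, after every lookalike string of $\overline C$:
$$\overline K/\sigma\subseteq\bigcup_{i\in I_\sigma}\Big(\Sigma^*-\big[\,\overline C\cap((\overline M-\overline K)/\sigma)\,\big]_i\Big).$$

The last condition is modeled on strong disjunctive coobservability [26], for which [6] notes the lack of a finitely convergent algorithm. None of these combinations needs a separate convergence proof.

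### B. An Iteration That Does Not Terminate

Let $\Sigma=\{a,c,g,h\}$ and $\Sigma_1=\{a\}$, let $c$ be the only controllable event, and put

$$M:=\overline{a^*c\,(h+ag)}.$$

We seek the supremal closed and controllable $K\subseteq M$ such that

$$K\cap\Sigma^*h\subseteq[K\cap\Sigma^*g]_1 .$$

The natural iteration starts with $K_0=M$. In each round it deletes the strings that violate this inclusion and then takes the supremal controllable sublanguage.

The string $ch$ has no lookalike ending in $g$, so it is deleted. Controllability then removes $c$, and with it $cag$. But $cag$ was the only cover for $ach$, so the next round removes $ac$. In general,

$$K_j=a^*\cup\overline{a^ja^*c\,(h+ag)} .$$

This sequence decreases strictly forever. By [2, Lemma 2], no fixed right congruence of finite index supports it. The property is nevertheless definable and closed under union, so the algorithm of Theorem 1 terminates and returns its supremal element $a^*$.

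## VII. Conclusions

For definable properties with nested observations and regular data, we have shown that the existence of a supremal element implies its regularity and effective computability. For a fixed property with $n$ projections the cost is $n$-fold exponential, and this height is optimal. The method also covers deterministic context-free specifications on the commonly observed events. Without supremality, solvability is undecidable already for one projection; without nestedness, regularity can fail.

The algorithm presupposes that the supremal element exists, and by Theorem 4 this cannot be tested in general. Its constants depend on the formula through Rabin's construction. Specialized procedures such as that of [2] therefore remain preferable in practice where they apply.
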